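\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\Cov}{\mathcal{C}}
\newcommand{\FL}{\mathcal{F}_L}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\title{The Sample Cost of Synthesizing Lyapunov Functions for Black-Box Systems from Convex Templates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sample Cost of Black-Box Lyapunov Synthesis}
\institute{}
\maketitle

\begin{abstract}
A Lyapunov function for a black-box system can be certified on a compact region from finitely many samples of the vector field, provided a Lipschitz bound $L$ is known. Hsieh, Waga and Suenaga gave a counterexample-guided inductive synthesis (CEGIS) algorithm that takes these samples lazily. It can stop without a verdict on the template, and no bound on its number of samples is given.

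We let dual multipliers of the learner's problem decide where to sample. For every convex template and every $\delta>0$, the resulting algorithm returns a Lyapunov function or proves that the template has no $\delta$-provable member. We count only samples and assume that a white-box convex subproblem can be solved. Suppose further that the true Lipschitz constant is at most $(1-s)L$ and that the region is a union of balls of one radius in $\R^n$, $n\ge2$. Then, for every $C^2$ Lyapunov function $V$ in the template, the algorithm takes
\[
O_{n,s}\bigl(\min\{d,\kappa^{n/(n+1)}\}\cdot(\opt+N_V)\bigr)
\]
samples. Here $\opt$ is the least number of samples that certify $V$ by any sound argument, $d$ is the dimension of the template, $\kappa$ is the ratio of the largest to the smallest gradient norm of $V$, and $N_V$ does not depend on the system.

We also prove that, for fixed $n$ and in the worst case over templates, the factor $\min\{d,\kappa^{n/(n+1)}\}$ is optimal up to a constant, even among randomized algorithms that may err.
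\keywords{Lyapunov stability \and Black-box systems \and CEGIS \and Sample complexity \and Competitive analysis}
\end{abstract}

\section{Introduction}\label{sec:intro}

A Lyapunov function reduces a question about all trajectories of $\dot x=f(x)$ to an inequality that can be checked state by state. When $f$ is available only through a simulator or an experiment, the inequality can be observed at finitely many states. A Lipschitz bound extends each observation to a neighborhood, so finitely many samples can still amount to a proof. The natural cost of such a proof is the number of samples.

Zhou et al.~\cite{zhou} obtained proofs of this kind from uniform grids. Hsieh, Waga and Suenaga~\cite{hws} replaced the grid by lazy sampling inside a counterexample-guided inductive synthesis (CEGIS) loop. They showed that their regional verification condition can prove whatever a uniform $\delta$-cover can prove \cite[Theorems~2--4]{hws}, and they bounded the number of candidates in terms of a robustness radius $\gamma$ in parameter space \cite[Section~5]{hws}. Two questions remain. First, their algorithm may stop because the \emph{current} candidate is neither falsified nor $\delta$-provable, which says nothing about other candidates. Second, the saving in samples, which is the purpose of lazy sampling, is shown by experiment only.

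We answer both questions. The difficulty is that different Lyapunov functions of one system need fine sampling in different places, so samples spent on one candidate may be useless for a much cheaper one. We therefore never sample on behalf of a single candidate. The cover is refined only when the learner holds a dual proof that \emph{every} candidate does badly on it. The multipliers in this proof are added to loads on the regions, and a region is split when its load reaches one.

Let $\opt(V,f)$ be the least number of samples that force $V$ to decrease for all Lipschitz systems consistent with them. This is what a prover would pay who knew both $f$ and $V$ in advance. Our contributions are the following.
\begin{enumerate}
\item For every convex template, we give an algorithm with two outcomes: a Lyapunov function, or a proof that no candidate is $\delta$-provable (Theorem~\ref{thm:alg}). It needs no radius $\gamma$. With $\delta=0$ it finds a Lyapunov function whenever the template contains one. It calls a white-box convex subproblem, which takes no samples and is discussed in Section~\ref{sec:learner}.
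\item We bound its number of samples by
\[
C(n,s)\,\min\{d,\kappa(V)^{n/(n+1)}\}\,(\opt(V,f)+N_V),
\]
simultaneously for all $C^2$ Lyapunov functions $V$ in the template (Theorem~\ref{thm:main}). The dimension $d$ of the template may be infinite, $\kappa(V)$ is the spread of $\norm{\nabla V}$, and $N_V$ is independent of $f$ and $L$. The bound assumes that $f$ is $(1-s)L$-Lipschitz and that the region is a union of equal balls, such as an annulus. For quadratic templates the factor depends only on $n$ and $s$.
\item We construct templates on which every algorithm loses a factor of order $\min\{d,\kappa^{n/(n+1)}\}$ for fixed $n$, even if it is randomized and may err (Theorem~\ref{thm:lower}).
\end{enumerate}

\paragraph{Paper Organization.}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:verify} determines the cost of verifying one candidate. Section~\ref{sec:learner} describes the learner, and Section~\ref{sec:cegis} gives the algorithm and its sample bounds. Section~\ref{sec:lower} treats optimality and Section~\ref{sec:conclusion} concludes. The two longer proofs are in Appendix~\ref{app:proofs}.

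\subsection{Related Works}

\begin{table}[t]
\centering
\caption{Certification from point samples under a Lipschitz bound. ``Synth.'' means that a certificate function is searched for. ``Upper'' means an instance-dependent bound on samples, and ``Lower'' a corresponding lower bound.}\label{tab:related}
\begin{tabular}{l|c|c|c}
Approach & Synth. & Upper & Lower\\\hline
Zhou et al.~\cite{zhou} & $\checkmark$ & & \\
Tacchi et al.~\cite{tacchi}, Khattabi et al.~\cite{khattabi} & $\checkmark$ & & \\
Hsieh et al.~\cite{hws} & $\checkmark$ & & \\
Bachoc et al.~\cite{bachoc}, Zhao~\cite{zhao} (one scalar function) & & $\checkmark$ & $\checkmark$\\
This paper & $\checkmark$ & $\checkmark$ & $\checkmark$
\end{tabular}
\end{table}

Table~\ref{tab:related} lists the closest results. We know of no earlier bound that compares the samples needed for synthesis with the cheapest certificate in a given template.

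\paragraph{Sampling-Based Lyapunov Analysis.}
Our model, the notion of $\delta$-provability and the regional test are those of~\cite{hws}. Nonuniform sampling for known systems appears in~\cite{bobiti}, and cutting-plane CEGIS in~\cite{ravanbakhsh}. Tacchi et al.~\cite{tacchi} express robustness against all Lipschitz systems consistent with fixed data by a convex program. The methods of \cite{khattabi,mesh} refine a mesh where the computed candidate fails. Siegelmann et al.~\cite{siegelmann} bound the number of trajectories needed to verify a recurrence condition for a fixed norm, with logarithmic dependence on the excluded radius. Example~\ref{ex:annulus} has the same dependence in our model.

\paragraph{Certified Lipschitz Optimization.}
The cost of certifying the maximum of one scalar Lipschitz function was determined by Hansen et al.~\cite{hansen} on an interval and by Bachoc et al.~\cite{bachoc} in higher dimension, up to a logarithm. Zhao~\cite{zhao} removed the logarithm. We take from this line of work the assumption of slack in the Lipschitz bound and the use of local perturbations. Theorem~\ref{thm:verify} is an analogue for Lie derivatives. It needs a separate argument, because the direction of $\nabla V$ rotates and the margin of $V$ can vary much faster than $f/L$.

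\paragraph{Competitive Query Algorithms.}
Our factor $d$ combines Helly's theorem with the witness-set method of Bruce et al.~\cite{bruce}. The loads follow the primal--dual scheme of Bar-Yehuda and Even~\cite{bye}. The hinge function behind the factor $\kappa^{n/(n+1)}$ is modeled on mistake bounds for the perceptron~\cite{freund}. The lower bound embeds the standard hard query problem for an OR of ANDs.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.}
Throughout, $n\ge2$, $\norm{\cdot}$ is the Euclidean norm, and $a_+=\max\{a,0\}$. Constants written $C(n,s)$, $C_n$ or $c_n$ are positive and depend only on the indicated quantities.

\subsection{Lipschitz Systems and Lyapunov Candidates}

Fix a domain $\Dom\subseteq\R^n$ containing $0$, a nonempty compact region of interest $\X\subseteq\Dom\setminus\{0\}$, and $L>0$. Let $\FL$ be the set of $L$-Lipschitz maps $\Dom\to\R^n$ that vanish at $0$. The system is $\dot x=f(x)$ with an unknown $f\in\FL$. A \emph{sample} is one evaluation of $f$ at a chosen state. We call $\X$ \emph{round} if it is a union of closed balls of one positive radius. Closed annuli are round.

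\begin{definition}[Candidates and Margin]
A \emph{candidate} is a function $V\in C^1(\R^n)$ with $V(0)=0$ and $V>0$ on $\X$. Its \emph{margin} is
\[
r_V(x)=-\frac{\nabla V(x)\cdot f(x)}{L\norm{\nabla V(x)}},
\]
with $r_V(x)=0$ where $\nabla V(x)=0$. It is a \emph{Lyapunov function} if $\nabla V\cdot f<0$ on $\X$.
\end{definition}
The margin of a Lyapunov function is continuous on $\X$ and has a positive minimum there.

In \cite[Definition~10]{hws}, $V$ is \emph{$\delta$-provable} if $\X$ is covered by finitely many $\delta$-balls with centers $x_i\in\Dom$ such that $\nabla V(x)\cdot f(x_i)<-2ML\delta$ for all $x\in\X$ in the $i$-th ball, where $M\ge\max_\X\norm{\nabla V}$. The Lipschitz bound then gives $\nabla V\cdot f<-ML\delta$ on $\X$. Hence
\begin{equation}\label{eq:provable}
V\text{ is $\delta$-provable}\quad\Longrightarrow\quad r_V>\delta\text{ on }\X .
\end{equation}

\begin{definition}[Template and Spread]
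A \emph{convex template} is a nonempty convex set $\Hyp$ of candidates. Its \emph{dimension} $d\in\{1,2,\dots,\infty\}$ is that of its linear span. Fix a continuous weight $w:\X\to(0,\infty)$. The \emph{spread} of a candidate without critical points in $\X$ is
\[
\kappa(V)=\frac{\max_{\X}\norm{\nabla V}/w}{\min_{\X}\norm{\nabla V}/w}.
\]
\end{definition}
The default weight is $w=1$. The upper bounds hold for any choice, for instance $w(x)=\norm{x}$. In~\cite{hws}, $V_\theta$ is linear in a parameter $\theta$ from a cube in $\R^d$. The positive definite members of such a family, if there are any, form a convex template of dimension at most $d$. Positivity does not involve $f$ and costs no samples.

\subsection{Sample Certificates}

\begin{definition}[Certificate]
A finite set $S\subset\Dom$ is a \emph{certificate} for $(V,f)$ if every $g\in\FL$ that agrees with $f$ on $S$ satisfies $\nabla V\cdot g<0$ on $\X$. The least size of a certificate is $\opt(V,f)$.
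\end{definition}
Taking $g=0$ shows that $\opt(V,f)\ge1$. Suppose that an algorithm is sound on all of $\FL$ and returns $V$ when run on $f$. It behaves identically on every $g$ that agrees with its samples, so these form a certificate. It has therefore taken at least $\opt(V,f)$ samples, whatever verification condition it uses.

\subsection{Convexity and Extension Theorems}

We use three classical results.
\begin{description}
\item[Helly~\cite{helly}.] A finite family of convex subsets of $\R^k$ with empty intersection has a subfamily of at most $k+1$ sets with empty intersection.
\item[Fan--Glicksberg--Hoffman~\cite{fgh}.] Let $g_1,\dots,g_m$ be real convex functions on a nonempty convex subset $K$ of a real vector space. If no point of $K$ makes all $g_i$ negative, then $\sum_i\lambda_ig_i\ge0$ on $K$ for some probability vector $\lambda$.
\item[Kirszbraun~\cite{kirszbraun}.] An $L$-Lipschitz map from a subset of $\R^n$ to $\R^n$ has an $L$-Lipschitz extension to $\R^n$.
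\end{description}

\section{The Cost of Regional Verification}\label{sec:verify}

We first consider one Lyapunov function $V$. Section~\ref{sec:cells} defines a quantity $W(V,f)$ that measures how large a cover the regional test needs. Section~\ref{sec:compare} shows that no other sound test does much better.

\subsection{Verification on Dyadic Cells}\label{sec:cells}

Fix a smallest closed axis-parallel cube containing $\X$, called the \emph{root}, and let $h_0$ be its diameter. (If $\X$ is a point, take any cube containing it.) Put $h_j=2^{-j}h_0$ for $j\in\mathbb Z$. For $j\ge0$, divide the root into $2^{jn}$ congruent closed cubes. Those that meet $\X$ are the \emph{cells} of level $j$. A cell $Q$ has diameter $h_Q=h_j$, a fixed state $x_Q\in Q\cap\X$, and the value $y_Q=f(x_Q)$.

To \emph{split} a cell is to replace it by its at most $2^n$ children, the cells of the next level inside it. A \emph{cover} is a set of cells obtained from the root by finitely many splits. Comparing volumes and summing a geometric series give
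\begin{align}
&\text{a ball of radius $Ah_j$, $A\ge1$, meets at most $(4\sqrt n A)^n$ cells of level $j$,}\label{eq:local}\\
&\text{at most $2(h_0/h)^n$ cells have diameter greater than $h$.}\label{eq:coarse}
\end{align}

\begin{definition}[Regional Test and Score]
A candidate $V$ \emph{passes} the cell $Q$ if
\begin{equation}\label{eq:test}
\nabla V(x)\cdot y_Q+L\norm{\nabla V(x)}\,\norm{x-x_Q}<0\qquad\text{for all }x\in Q\cap\X .
\end{equation}
The \emph{score} of $V\in C^1(\R^n)$ on $Q$ is
\[
u_Q(V)=\max_{x\in Q\cap\X}\frac1{w(x)}\Bigl(\frac{\nabla V(x)\cdot y_Q}{Lh_Q}+2\norm{\nabla V(x)}\Bigr).
\]
\end{definition}
Condition~\eqref{eq:test} is the condition of \cite[Definition~11]{hws} with one sample per region. The score is convex and positively homogeneous in $V$.

\begin{lemma}\label{lem:score}
Let $V$ be a candidate and $Q$ a cell.
\begin{enumerate}
\item[(a)] If $u_Q(V)<0$, then $V$ passes $Q$. If $V$ passes $Q$, then $\nabla V\cdot g<0$ on $Q\cap\X$ for every $g\in\FL$ with $g(x_Q)=y_Q$.
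\item[(b)] For some $x\in Q\cap\X$,
\[
u_Q(V)\le\frac{\norm{\nabla V(x)}}{w(x)}\Bigl(3-\frac{r_V(x)}{h_Q}\Bigr).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $\norm{x-x_Q}\le h_Q$ and $\norm{g(x)-y_Q}\le L\norm{x-x_Q}$. For (b), take a maximizer $x$ in the definition of the score and use
\[
\nabla V(x)\cdot y_Q\le\nabla V(x)\cdot f(x)+Lh_Q\norm{\nabla V(x)}=L\norm{\nabla V(x)}(h_Q-r_V(x)).
\]
\qed
\end{proof}

\begin{definition}[Critical Cells]
For a Lyapunov function $V$ and $c\ge1$, let $T_c$ be the set of cells $Q$, of all levels, such that $r_V(x)\le ch_Q$ for some $x\in Q\cap\X$. Put $W(V,f)=1+|T_1|$.
\end{definition}
These sets are finite because $\min_\X r_V>0$. By Lemma~\ref{lem:score}(b), $u_Q(V)<0$ whenever $Q\notin T_3$.

\begin{lemma}\label{lem:growth}
For every $c\ge1$, $|T_c|\le(2c)^nW(V,f)$.
\end{lemma}
\begin{proof}
Every cell of $T_{2c}$ other than the root has its parent in $T_c$. Hence $1+|T_{2c}|\le2+2^n|T_c|\le2^n(1+|T_c|)$. Iterate from $1$ up to the power of two in $[c,2c)$. \qed
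\end{proof}

\begin{proposition}\label{prop:cover}
A Lyapunov function $V$ passes all cells of some cover of size at most $2\cdot12^n\,W(V,f)$. In particular, $\opt(V,f)\le2\cdot12^n\,W(V,f)$.
\end{proposition}
\begin{proof}
Starting from the root, split cells as long as they lie in $T_3$. The final cover has at most $1+2^n|T_3|$ cells, all with negative score. Apply Lemmas~\ref{lem:score}(a) and~\ref{lem:growth}. \qed
\end{proof}

\subsection{Comparison with Arbitrary Certificates}\label{sec:compare}

\begin{theorem}\label{thm:verify}
Let $f\in\FL$ be $(1-s)L$-Lipschitz, where $0<s<1$, and let $V$ be a Lyapunov function.
\begin{enumerate}
\item[(a)] $W(V,f)\le C(n,s)\,\opt(V,f)\,\bigl(1+(\log_2(h_0/\min_\X r_V))_+\bigr)$.
\item[(b)] If $V\in C^2(\R^n)$ and $\X$ is round, then
\[
W(V,f)\le C(n,s)\,(\opt(V,f)+N_V),
\]
where $N_V<\infty$ depends only on $V$ and $\X$.
\end{enumerate}
\end{theorem}
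\begin{proof}
The full proof is in Appendix~\ref{app:verify}; we outline it here. Add the origin to a certificate. A state of margin at most $h$ has a point of this set within distance $h/s$, which gives (a) level by level. Under the assumptions of (b), it also has a second one, at a distance comparable to $h$ from the first. A finite set contains only linearly many such configurations, over all locations and scales together. \qed
\end{proof}

Theorem~3 of~\cite{hws} states that a regional proof exists exactly when a uniform one does. Proposition~\ref{prop:cover} and Theorem~\ref{thm:verify}(b) add that, under the stated assumptions, a regional proof needs only $C(n,s)(\opt(V,f)+N_V)$ samples.

\section{Learning with Obstructions}\label{sec:learner}

Our learner receives a cover with its samples. It either finds a candidate that passes every cell or explains which cells stand in the way.

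\subsection{A Convex Alternative}

\begin{definition}[Obstruction]
An \emph{obstruction} for a cover $\Cov$ is a probability vector $(\lambda_Q)_{Q\in\Cov}$ with at most $d$ nonzero entries such that
\begin{equation}\label{eq:obstruction}
\sum_{Q\in\Cov}\lambda_Q\,u_Q(V)\ge0\qquad\text{for all }V\in\Hyp .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:alt}
Let $g_1,\dots,g_m$ be real, convex, positively homogeneous functions on the span of a convex template $\Hyp$. If no $V\in\Hyp$ makes all of them negative, then $\sum_i\lambda_ig_i\ge0$ on $\Hyp$ for a probability vector $\lambda$ with at most $d$ nonzero entries.
\end{lemma}
\begin{proof}
For $d=\infty$ this is the Fan--Glicksberg--Hoffman theorem. Otherwise fix $x_0\in\X$ and let $\Hyp'=\{V/V(x_0):V\in\Hyp\}$. A convex combination of two members of $\Hyp'$ is a positive multiple of a member of $\Hyp$ and has value $1$ at $x_0$. So $\Hyp'$ is convex, and it lies in an affine space of dimension $d-1$.

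The convex sets $\{V\in\Hyp':g_i(V)<0\}$ have empty intersection. By Helly's theorem, so does a subfamily of at most $d$ of them. By homogeneity, no member of $\Hyp$ makes all functions of this subfamily negative. Apply the Fan--Glicksberg--Hoffman theorem to the subfamily. \qed
\end{proof}

Applying Lemma~\ref{lem:alt} to the scores and using Lemma~\ref{lem:score}(a) gives the following.

\begin{proposition}\label{prop:alt}
For every cover $\Cov$, some $V\in\Hyp$ passes all cells of $\Cov$, or $\Cov$ has an obstruction.
\end{proposition}

We write $\mathsf{Learner}(\Cov)$ for any procedure that returns one of these two objects. If both exist, it may return either. The task involves only the template and values already sampled. For a finite-dimensional polynomial template, with semialgebraic $\Hyp$, $\X$, $w$ and real algebraic data, it can be solved by quantifier elimination~\cite{bpr}.

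\subsection{A Counterexample-Guided Learner}

For nondegenerate templates, an ordinary CEGIS loop in the style of Kelley's method~\cite{kelley} suffices. A \emph{cut} for $Q$ is a linear functional
\[
g(V)=\frac{\nabla V(x)}{w(x)}\cdot\Bigl(\frac{y_Q}{Lh_Q}+2e\Bigr),\qquad x\in Q\cap\X,\quad\norm e=1 .
\]
It satisfies $g\le u_Q$. Starting with no cuts, repeat these steps.
\begin{enumerate}
\item Find $V\in\Hyp$ on which all stored cuts are negative. If there is none, apply Lemma~\ref{lem:alt} to the cuts, add up the multipliers belonging to each cell, and return the result.
\item Search for $Q\in\Cov$ and $x\in Q\cap\X$ violating~\eqref{eq:test}. If there are none, return $V$. Otherwise store the cut given by $Q$, $x$ and $e=\nabla V(x)/\norm{\nabla V(x)}$.
\end{enumerate}
Step~1 is linear programming when $\Hyp$ is a polytope. Step~2 is an existential query of the kind used in~\cite{hws}. Neither step samples $f$.

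\begin{proposition}\label{prop:inner}
Suppose that $d<\infty$, that $\Hyp$ is compact, and that no member of $\Hyp$ has a critical point in $\X$. Then this loop terminates and implements $\mathsf{Learner}$.
\end{proposition}
\begin{proof}
A vector returned in Step~1 is an obstruction because $g\le u_Q$ for every cut $g$ for $Q$. For termination, let $m>0$ be the minimum of $\norm{\nabla V(x)}/w(x)$ on $\Hyp\times\X$. Fix a norm on the span of $\Hyp$. For the given cover, all cuts have operator norm at most some $A<\infty$.

A violation of~\eqref{eq:test} gives $\nabla V(x)\cdot y_Q\ge-Lh_Q\norm{\nabla V(x)}$, so the new cut has $g(V)\ge m$. All later candidates make $g$ negative. The candidates are thus at pairwise distance at least $m/A$, and compactness allows only finitely many. \qed
\end{proof}

\section{Black-Box CEGIS with Sample Bounds}\label{sec:cegis}

\subsection{The Algorithm}

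Algorithm~\ref{alg:main} keeps a load in $[0,1]$ on each cell. In each round, load is added at three rates: one given by the multipliers, one uniform on their support, and one concentrated on a largest cell of the support. Each rate yields one of the three bounds proved below. The algorithm needs no knowledge of $s$, $\kappa(V)$ or $\opt(V,f)$.

\begin{algorithm}[t]
\caption{Obstruction-guided synthesis.}\label{alg:main}
\begin{algorithmic}[1]
\Require sample access to $f\in\FL$; $L$, $\X$, $w$; a convex template $\Hyp$; $\delta\ge0$
\State $\Cov\gets\{\text{root}\}$; sample the root; all cells have load $0$
\Loop
\State call $\mathsf{Learner}(\Cov)$
\If{it returns a candidate $V$} \Return $V$ \EndIf
\State let $\lambda$ be the obstruction, $Z$ its support, and $Q^*$ a largest cell of $Z$
\If{$h_{Q^*}\le\delta/3$} \Return ``no candidate has margin $>\delta$ on all of $\X$'' \EndIf
\State $\mu_Q\gets\lambda_Q+1/|Z|+\mathbf 1[Q=Q^*]$ for $Q\in Z$
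\State $t\gets\min_{Q\in Z}(1-\load(Q))/\mu_Q$
\State $\load(Q)\gets\load(Q)+t\mu_Q$ for $Q\in Z$
\State split every $Q\in Z$ with $\load(Q)=1$, and sample its children
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Termination and Number of Samples}

For a Lyapunov function $V\in\Hyp$ put
\[
\rho(V)=\min\{d,\ \kappa(V)^{n/(n+1)}\}.
\]
The next theorem requires no slack in $L$, no roundness and no second derivatives.

\begin{theorem}\label{thm:alg}
For every $f\in\FL$, convex template $\Hyp$ and $\delta\ge0$, Algorithm~\ref{alg:main} has the following properties.
\begin{enumerate}
\item[(a)] A returned candidate is a Lyapunov function. A negative answer is correct and follows from the at most $d$ samples in $Z$. It implies that no member of $\Hyp$ is $\delta$-provable.
\item[(b)] If $\delta>0$, the algorithm stops after at most $1+6(6h_0/\delta)^n$ samples.
\item[(c)] For every Lyapunov function $V\in\Hyp$, it stops after at most
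\[
13\cdot16^n\,\rho(V)\,W(V,f)
\]
samples. If $\delta<\min_\X r_V$, it returns a Lyapunov function.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The first claim is Lemma~\ref{lem:score}(a). At a negative answer, every $Q\in Z$ has $h_Q\le\delta/3$. If some $V\in\Hyp$ had $r_V>\delta$ on $\X$, Lemma~\ref{lem:score}(b) would give $u_Q(V)<0$ for all $Q\in Z$, contrary to~\eqref{eq:obstruction}. This argument applies to every system in $\FL$ with the same values $y_Q$, $Q\in Z$. The last claim follows from~\eqref{eq:provable}.

\smallskip
\emph{A charging inequality.} Consider any finite initial sequence of rounds that do not return, and let $\Lambda$ be the sum of their step sizes $t$. In each round $\sum_{Q\in Z}\mu_Q=3$, so the total load is $3\Lambda$. Loads never exceed $1$, and split cells have load $1$. There are therefore at most $3\Lambda$ splits and at most $1+3\cdot2^n\Lambda$ samples. Each of these rounds splits a cell, so a bound on $\Lambda$ also proves termination.

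Let $\varphi\ge0$ be a function on the set of all cells such that
\begin{equation}\label{eq:hit}
\sum_{Q\in Z}\mu_Q\varphi(Q)\ge1\qquad\text{in each of these rounds.}
\end{equation}
Multiplying by $t$ and summing over rounds gives
\begin{equation}\label{eq:charge}
\Lambda\le\sum_Q\load(Q)\varphi(Q)\le\sum_Q\varphi(Q).
\end{equation}
We use three choices of $\varphi$.

\smallskip
(b) Let $\varphi$ be the indicator of $h_Q>\delta/3$. The cell $Q^*$ gives~\eqref{eq:hit}. By~\eqref{eq:coarse} and~\eqref{eq:charge}, $\Lambda\le2(3h_0/\delta)^n$.

\smallskip
(c) Write $W=W(V,f)$ and $\kappa=\kappa(V)$. If $d<\infty$, let $\varphi=d\cdot\mathbf 1_{T_3}$. By~\eqref{eq:obstruction}, some $Q\in Z$ has $u_Q(V)\ge0$ and hence lies in $T_3$. Since $\mu_Q\ge1/|Z|\ge1/d$, condition~\eqref{eq:hit} holds. Lemma~\ref{lem:growth} gives
\[
\Lambda\le6^n\,d\,W .
\]

For the bound that does not involve $d$, let $m=\min_\X\norm{\nabla V}/w$, take $\beta\ge1$, and put
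\[
\varphi(Q)=\Bigl(1+\frac{u_Q(V)}{m\beta}\Bigr)_+ .
\]
By~\eqref{eq:obstruction}, $\sum_Q\lambda_Q\varphi(Q)\ge1$, so~\eqref{eq:hit} holds. The factor $\norm{\nabla V(x)}/w(x)$ in Lemma~\ref{lem:score}(b) lies in $[m,m\kappa]$. That lemma therefore gives $u_Q(V)\le3m\kappa$ for every cell, $u_Q(V)<0$ outside $T_3$, and $u_Q(V)<-m\beta$ outside $T_{3+\beta}$. Consequently
\[
\varphi\le\frac{3\kappa}{\beta}\mathbf 1_{T_3}+\mathbf 1_{T_{3+\beta}} .
\]
Since $3+\beta\le4\beta$, Lemma~\ref{lem:growth} and~\eqref{eq:charge} give
\[
\Lambda\le\Bigl(3\cdot6^n\,\frac\kappa\beta+8^n\beta^n\Bigr)W .
\]
The choice $\beta=\kappa^{1/(n+1)}$ yields $\Lambda\le4\cdot8^n\kappa^{n/(n+1)}W$.

Together, the two bounds give $\Lambda\le4\cdot8^n\rho(V)W$ and hence at most $1+12\cdot16^n\rho(V)W$ samples. If $\delta<\min_\X r_V$, part (a) excludes a negative answer. \qed
\end{proof}

We can now state the main result.

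\begin{theorem}[Synthesis versus the Smallest Certificate]\label{thm:main}
Let $\X$ be round, let $f\in\FL$ be $(1-s)L$-Lipschitz with $0<s<1$, and let $\Hyp$ be a convex template of dimension $d$. For every $C^2$ Lyapunov function $V\in\Hyp$, Algorithm~\ref{alg:main} stops after at most
\[
C(n,s)\,\min\{d,\kappa(V)^{n/(n+1)}\}\,\bigl(\opt(V,f)+N_V\bigr)
\]
samples, where $N_V$ depends only on $V$ and $\X$. If $\delta<\min_\X r_V$, and in particular if $\delta=0$, it returns a Lyapunov function.

For arbitrary compact $\X$ and a $C^1$ Lyapunov function $V\in\Hyp$, the same holds with the last factor replaced by $\opt(V,f)\bigl(1+(\log_2(h_0/\min_\X r_V))_+\bigr)$.
\end{theorem}
\begin{proof}
Insert Theorem~\ref{thm:verify} into Theorem~\ref{thm:alg}(c). \qed
\end{proof}

The returned function need not be $V$. The bound holds for all $V$ at once, so $V$ may be the output of any competing sound algorithm for the same template, including one designed for this particular $f$.

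\begin{example}[Shrinking the Excluded Ball]\label{ex:annulus}
Let $\X=\{a\le\norm x\le1\}$ with $0<a\le1/2$, and let $\Hyp$ be the positive definite quadratic forms, so $d=n(n+1)/2$. Suppose that some $V\in\Hyp$ has $r_V(x)\ge\alpha\norm x$ with $\alpha>0$. Every margin is at most $\norm{f(x)}/L\le\norm x$, so $\alpha\le1$.

A cell $Q\in T_1$ has $h_Q\ge\alpha a$ and meets the ball of radius $h_Q/\alpha$ about $0$. Use~\eqref{eq:coarse} for $h_Q>\alpha$ and~\eqref{eq:local} for the other levels. Theorem~\ref{thm:alg} then gives at most $C_n\alpha^{-n}\log(1/a)$ samples. In contrast, \eqref{eq:provable} forces $\delta<a$ in any proof by a $\delta$-cover. By volume, such a cover has at least $a^{-n}-1$ points.
\end{example}

\section{Optimality}\label{sec:lower}

We now show that the factor $\rho(V)$ belongs to the problem. A \emph{synthesis algorithm} for a set $\Hyp$ of candidates samples $f$ adaptively, may use randomness and unlimited computation, and may return a member of $\Hyp$. It may also give up or run forever.

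\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\Dom=\R^n$, $\X=\{1\le\norm x\le2\}$, $L=1$ and $w=1$. For every integer $K\ge1$ there are $C^\infty$ candidates $V_1,\dots,V_K$ with the following properties.
\begin{enumerate}
\item[(a)] Every member of their convex hull has spread at most $7K^{(n+1)/n}$.
\item[(b)] Let $\Hyp$ be a set of candidates that contains $V_1,\dots,V_K$ and lies in their span. Consider a synthesis algorithm for $\Hyp$ that, on each $\frac12$-Lipschitz system in $\FL$, returns a non-Lyapunov function with probability at most $\frac14$. For every $B>0$ there are a $\frac12$-Lipschitz $f\in\FL$ and an index $k$ such that $V_k$ is a Lyapunov function for $f$, and the probability that the algorithm returns a function within
\[
c_n\,K\,(\opt(V_k,f)+B)
\]
samples is at most $\frac12$.
\end{enumerate}
\end{theorem}
\begin{proof}
The full proof is in Appendix~\ref{app:lower}. In outline, we divide $\X$ into $K$ shells and make $V_k$ sensitive to small perturbations of $f$ in the $k$-th shell only. We also make $V_k$ so steep there that every decreasing linear combination is sensitive in some shell. A small bump is then hidden in all shells but one. A prover who knows the clean shell samples only that shell finely, whereas an algorithm must search a constant fraction of all shells. \qed
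\end{proof}

Given $d\ge1$ and $\kappa\ge7$, take $K=\lfloor\min\{d,(\kappa/7)^{n/(n+1)}\}\rfloor$ and let $\Hyp$ be the convex hull of $V_1,\dots,V_K$. This template has dimension at most $d$, all its members have spread at most $\kappa$, and
\[
K\ge\tfrac1{14}\min\{d,\kappa^{n/(n+1)}\}.
\]
The hard systems satisfy the assumptions of Theorem~\ref{thm:main} with $s=\frac12$. Since $B$ is arbitrary, no additive term independent of $f$ can absorb the loss. Thus, for fixed $n$ and $s\le\frac12$, the best possible factor in Theorem~\ref{thm:main}, in the worst case over templates, is
\[
\Theta\bigl(\min\{d,\kappa^{n/(n+1)}\}\bigr).
\]

\begin{remark}
Theorem~\ref{thm:lower} also applies to a polygonal path through $V_1,\dots,V_K$, which is a family with one parameter. For nonconvex templates, the number of parameters therefore gives no bound on the factor.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

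Refining a cover according to dual multipliers gives black-box CEGIS a definite outcome on every convex template. With slack in the Lipschitz bound, a round region and $C^2$ candidates, its number of samples is within a factor of order $\min\{d,\kappa^{n/(n+1)}\}$ of the smallest certificate, up to an additive term independent of the system. For fixed $n$, this factor cannot be improved in general.

The results count samples and give no running-time bound, and we report no experiments. The constants grow at least exponentially with $n$ and have not been optimized. As in~\cite{hws}, the region excludes the origin and states can be sampled freely. It remains open whether specific templates, such as polynomials of growing degree, admit a smaller factor, and how the comparison with $\opt$ behaves when $L$ is the exact Lipschitz constant.

\appendix

\section{Complete Proofs}\label{app:proofs}

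\subsection{Proof of Theorem~\ref{thm:verify}}\label{app:verify}

Let $S$ be a smallest certificate with the origin added, so $|S|\le2\,\opt(V,f)$. Put $\nu=\nabla V/\norm{\nabla V}$ on $\X$. For $x\in\X$ and $y\in\R^n$ we have
\begin{equation}\label{eq:consistent}
\bigl(\norm{y-f(z)}\le L\norm{x-z}\text{ for all }z\in S\bigr)\quad\Longrightarrow\quad\nabla V(x)\cdot y<0 .
\end{equation}
Indeed, under the hypothesis, Kirszbraun's theorem provides $g\in\FL$ with $g=f$ on $S$ and $g(x)=y$.

\paragraph{Step 1: One Nearby Point.}
Let $x\in\X$ and $y=f(x)+sL\,\dist(x,S)\,\nu(x)$. For $z\in S$,
\[
\norm{y-f(z)}\le(1-s)L\norm{x-z}+sL\,\dist(x,S)\le L\norm{x-z}.
\]
By~\eqref{eq:consistent}, $\nabla V(x)\cdot y<0$, which means
\begin{equation}\label{eq:near}
\dist(x,S)<r_V(x)/s .
\end{equation}
Every level-$j$ cell in $T_1$ thus meets a ball of radius $h_j/s$ centered in $S$. By~\eqref{eq:local} there are at most $(4\sqrt n/s)^n|S|$ such cells. Only levels with $h_j\ge\min_\X r_V$ occur. This proves (a).

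\paragraph{Step 2: A Scale Independent of the System.}
Now let $V$ be $C^2$ and let $\X$ be a union of closed balls of radius $R_0$. For $x\in\X$, choose one of these balls containing $x$, with center $c$. Let $v$ be any unit vector orthogonal to $x-c$; it exists because $n\ge2$. For $R>0$, let $x'\in\X$ be the point of the ball nearest to $x+Rv$. Then
\[
\norm{x'-x-Rv}\le\sqrt{R_0^2+R^2}-R_0\le R^2/(2R_0).
\]
The Hessian $\nabla^2V$ is bounded and uniformly continuous on compact sets. Hence $\nabla V(x')-\nabla V(x)-R\,\nabla^2V(x)v=o(R)$, uniformly over all these choices. Also, $\norm{\nabla V}$ is bounded away from zero on $\X$. So there is $\ell>0$, depending only on $V$ and $\X$, such that for all these choices and all $R\le\ell$,
\begin{gather}
\tfrac34R\le\norm{x'-x}\le\tfrac54R,\qquad\norm{\nabla V(x')}\ge\tfrac34\norm{\nabla V(x)},\label{eq:scale1}\\
\norm{\nabla V(x')-\nabla V(x)-R\,\nabla^2V(x)v}\,\norm x\le\tfrac18R\norm{\nabla V(x)}.\label{eq:scale2}
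\end{gather}
Define $N_V=(h_0/\ell)^n$.

\paragraph{Step 3: A Second Point.}
We claim that if $x\in\X$ and $r_V(x)\le h\le s\ell/16$, then some $z'\in S$ satisfies
\begin{equation}\label{eq:second}
2h/s\le\norm{z'-x}\le28h/s^2 .
\end{equation}
Suppose not, and put $R=16h/s\le\ell$. Every $z\in S$ then has $\norm{z-x}<R/8$ or $\norm{z-x}>7R/(4s)$. In Step~2, choose the sign of $v$ so that $(\nabla^2V(x)v)\cdot f(x)\ge0$. Let $x'$ be the corresponding point and put
\[
y=f(x)+\tfrac12LR\,\nu(x').
\]
If $\norm{z-x}<R/8$, then~\eqref{eq:scale1} gives $\norm{y-f(z)}\le\frac58LR\le L\norm{x'-z}$. If $\norm{z-x}>7R/(4s)$, then
\[
\norm{y-f(z)}\le\tfrac12LR+(1-s)L\norm{x-z}\le L\bigl(\norm{x-z}-\tfrac54R\bigr)\le L\norm{x'-z}.
\]
So~\eqref{eq:consistent}, applied at $x'$, gives $\nabla V(x')\cdot y<0$. On the other hand, $\norm{f(x)}\le L\norm x$, the choice of sign, \eqref{eq:scale1} and~\eqref{eq:scale2} give
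\begin{align*}
\nabla V(x')\cdot y&=\nabla V(x')\cdot f(x)+\tfrac12LR\norm{\nabla V(x')}\\
&\ge L\norm{\nabla V(x)}\bigl(-h-\tfrac18R+\tfrac38R\bigr)>0 .
\end{align*}
This contradiction proves the claim.

\paragraph{Step 4: Counting over All Levels.}
We use a standard hierarchy of nets; see for example~\cite{nets}. Put $A_j=\{0\}$ for all $j\in\mathbb Z$ with $h_j>\mathrm{diam}(S)$. For each later $j$, let $A_j$ be a maximal subset of $S$ that contains $A_{j-1}$ and has pairwise distances at least $h_j$. Every point of $S$ is at distance less than $h_j$ from $A_j$. The \emph{birth level} of $q\in S\setminus\{0\}$ is the least $j$ with $q\in A_j$.

Let $Q\in T_1$ have level $j$ with $h=h_j\le s\ell/16$, and choose $x\in Q\cap\X$ with $r_V(x)\le h$. By~\eqref{eq:near} there is $z\in S$ with $\norm{z-x}<h/s$. Take $z'$ as in~\eqref{eq:second}; then $\norm{z-z'}>h$. Choose $q,q'\in A_{j+2}$ within $h/4$ of $z,z'$, respectively. These two points are distinct, both are within $29h/s^2$ of $x$, and $\norm{q-q'}<30h/s^2$.

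Put $p=\lceil\log_2(30/s^2)\rceil$. Then $q$ and $q'$ cannot both lie in $A_{j-p}$, so one of them has birth level in $\{j-p+1,\dots,j+2\}$. Assign $Q$ to that point. A point of $S$ receives cells from at most $p+2$ levels, and by~\eqref{eq:local} at most $(116\sqrt n/s^2)^n$ from each. The cells of diameter greater than $s\ell/16$ are counted by~\eqref{eq:coarse}. Altogether,
\[
|T_1|\le(p+2)(116\sqrt n/s^2)^n\,|S|+2(16/s)^nN_V .
\]
Since $|S|\le2\,\opt(V,f)$ and $\opt(V,f)\ge1$, this proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Step 1: The Candidates.}
Write $x=t\xi$ with $t=\norm x$ and $\norm\xi=1$, and put $b=K^{1/n}$. Fix a smooth $\chi:\R\to[0,1]$ that is supported in $(0,1)$ and equals $1$ on $[\frac14,\frac34]$. For $k=1,\dots,K$ let
\[
I_k=\Bigl(1+\frac{k-1}K,\,1+\frac kK\Bigr),\qquad\chi_k(t)=\chi\bigl(K(t-1)-k+1\bigr),
\]
and call $\Sigma_k=\{x:t\in I_k\}$ the $k$-th \emph{shell}. With $\omega=2K^2b\max|\chi'|$, define
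\[
V_k(x)=t+K\int_1^t\chi_k(t')\,dt'+\frac{Kb}{\omega}\,\chi_k(t)\sin(\omega\xi_1).
\]
Multiply by a smooth cutoff that vanishes near $0$ and equals $1$ for $t\ge\frac12$. Since $\max|\chi'|\ge4$, we have $Kb/\omega\le\frac18$. So $V_k>0$ on $\X$, and $V_k$ is a smooth candidate. On $\X$,
\[
\nabla V_k=a_k\,\xi+Kb\,\chi_k\,\tau,\qquad\tau(x)=\frac{\cos(\omega\xi_1)}{t}\,(e_1-\xi_1\xi),
\]
where $e_1$ is the first basis vector and $a_k=1+K\chi_k+(Kb/\omega)\chi_k'\sin(\omega\xi_1)$. Here $\tau\perp\xi$ and $\norm\tau\le1$. The choice of $\omega$ gives $\frac12+K\chi_k\le a_k\le\frac32+K$. Consequently
\begin{equation}\label{eq:angle}
\norm{\nabla V_k}\le(1+b)a_k\le2b\,a_k\ \text{ on }\X,\qquad\nabla V_k=\xi\ \text{ on }\X\setminus\Sigma_k .
\end{equation}
Any convex combination of the $V_k$ has radial derivative at least $\frac12$ and gradient norm at most $\frac32+K+Kb\le\frac72Kb$. Its spread is therefore at most $7Kb$, which proves (a).

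\paragraph{Step 2: The Systems.}
Let $G_k$ be the set of points $t\xi$ with $t$ in the closed middle half of $I_k$, $|\xi_1|\le\frac12$ and $|\cos(\omega\xi_1)|\ge\frac12$. On $G_k$ we have $\chi_k=1$, $\chi_k'=0$ and $\norm\tau\ge\sqrt3/8>\frac15$.

For every $\omega>0$, the inequality $|\cos(\omega\xi_1)|\ge\frac12$ holds on at least half of the interval $|\xi_1|\le\frac12$. On that interval, the density of $\xi_1$ under the uniform measure on the sphere is bounded below in terms of $n$. Hence $\mathrm{vol}(G_k)\ge c_n'/K$.

Put $\eta=80\varepsilon/b$, where $\varepsilon>0$ is so small that
\[
\varepsilon\le\tfrac14,\qquad\eta<\frac1{4K},\qquad\eta^2\le2\varepsilon,\qquad\varepsilon^{-n}\ge B .
\]
The balls of radius $2\eta$ around a maximal $2\eta$-separated subset of $G_k$ cover $G_k$. Since $K\eta^n=(80\varepsilon)^n$, such a subset has at least $P=\lceil c_n''\varepsilon^{-n}\rceil$ points. Choose $P$ of them, $q_{k,1},\dots,q_{k,P}$. The open ball of radius $\eta$ about $q_{k,j}$ is \emph{slot} $(k,j)$. It lies in $\Sigma_k$, and all slots are disjoint. For a slot center $q$ define the bump
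\[
\psi_q(x)=\tfrac14\,(\eta-\norm{x-q})_+\,e_q,\qquad e_q=\tau(q)/\norm{\tau(q)} .
\]
For $J\in\{1,\dots,P\}^K$ put
\[
f_J(x)=-\varepsilon x+\sum_{i=1}^K\psi_{q_{i,J_i}}(x),\qquad f_{J,k}=f_J-\psi_{q_{k,J_k}} .
\]
The bumps are $\frac14$-Lipschitz and vanish outside disjoint open balls. Dividing any segment at the boundaries of these balls shows that their sum is $\frac14$-Lipschitz too. All these systems are therefore $\frac12$-Lipschitz, and they vanish at $0$.

\paragraph{Step 3: The Span Contains No Lyapunov Function for $f_J$.}
Suppose that $V=\sum_i\theta_iV_i$ is one, and let $\sigma=\sum_i\theta_i$. On the unit sphere, $\nabla V\cdot f_J=-\varepsilon\sigma$, so $\sigma>0$. Choose $k$ with $K\theta_k\ge\sigma$. At $q=q_{k,J_k}=t\xi$,
\[
\nabla V(q)=(\sigma+K\theta_k)\,\xi+Kb\,\theta_k\,\tau(q),\qquad f_J(q)=-\varepsilon t\xi+\tfrac14\eta\,e_q .
\]
Since $t\le2$ and $\norm{\tau(q)}\ge\frac15$,
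\[
\nabla V(q)\cdot f_J(q)\ge K\theta_k\Bigl(-4\varepsilon+\frac{b\eta}{20}\Bigr)=0,
\]
a contradiction.

\paragraph{Step 4: $V_k$ Has a Small Certificate for $f=f_{J,k}$.}
On $\Sigma_k$ we have $f(x)=-\varepsilon x$, so~\eqref{eq:angle} gives $r_{V_k}\ge\varepsilon/(2b)$ there. Elsewhere in $\X$, $\nabla V_k=\xi$. If $x=t\xi$ lies in a slot with center $q$, then $q\cdot e_q=0$ gives $|\xi\cdot e_q|=|(x-q)\cdot e_q|/t\le\eta$. Hence $r_{V_k}\ge\varepsilon-\eta^2/4\ge\varepsilon/2$ on $\X\setminus\Sigma_k$. In particular, $V_k$ is a Lyapunov function for $f$.

Let $S$ be the union of a maximal $(\varepsilon/5)$-separated subset of $\X$ and a maximal $(\varepsilon/(5b))$-separated subset of $\Sigma_k$. Then $2\,\dist(x,S)<r_{V_k}(x)$ on $\X$. If $g\in\FL$ agrees with $f$ on $S$, it follows that $\norm{g(x)-f(x)}<r_{V_k}(x)$, and so $\nabla V_k(x)\cdot g(x)<0$. Thus $S$ is a certificate. The shell has thickness $1/K\ge\varepsilon/b$, so comparing volumes gives
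\begin{equation}\label{eq:optsmall}
\opt(V_k,f_{J,k})\le C_n\bigl(\varepsilon^{-n}+K^{-1}(b/\varepsilon)^n\bigr)=2C_n\,\varepsilon^{-n}.
\end{equation}

\paragraph{Step 5: The Clean Shell Is Hard to Find.}
Choose $J$ and $k$ uniformly, independently of each other and of the algorithm's randomness. Run the algorithm with the same randomness on $f_J$ and on $f_{J,k}$, and cut both runs off if they request more than $N=\lfloor KP/64\rfloor$ samples. Let $E$ be the event that the run on $f_J$ samples slot $(k,J_k)$. The two runs choose the same states up to and including the first state in that slot. Outside $E$ they coincide.

If $E$ occurs, then one of the following holds for the run on $f_J$.
\begin{itemize}
\item It visits more than $P/8$ slots of shell $k$. This run does not depend on $k$, and at most $8N/P\le K/8$ shells have that many visited slots. So this case has probability at most $\frac18$.
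\item Slot $(k,J_k)$ is among the first $\lfloor P/8\rfloor$ distinct slots that it visits in shell $k$. The same is then true of the run on $f_{J,k}$, which does not depend on $J_k$. So this case also has probability at most $\frac18$.
\end{itemize}
Thus $\Pr(E)\le\frac14$. By Step~3, any function returned on $f_J$ is an error, so the run on $f_J$ returns a function with probability at most $\frac14$. The run on $f_{J,k}$ therefore returns a function within $N$ samples with probability at most $\frac12$. By averaging, the same bound holds for some fixed pair $(J,k)$.

Finally, \eqref{eq:optsmall} and $B\le\varepsilon^{-n}$ give
\[
\frac{KP}{64}\ge\frac{c_n''}{64(2C_n+1)}\,K\,\bigl(\opt(V_k,f_{J,k})+B\bigr).
\]
Since numbers of samples are integers, this proves (b). \qed

\end{document}
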